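# Feature Weights from Few Source Classifiers Match the Best Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rückert and Kloft transfer knowledge between learning tasks by weighting each feature with a moment of the source classifiers. We ask how much this gives away, compared with the best kernel that one could design from full knowledge of the task distribution. For linear classifiers on the cube $[-1,1]^m$ and a target sample of size $n$, feature weighting itself loses only a constant factor. From $O(\min(m,n)/\epsilon)$ source classifiers, a one-pass method computes weights with the following property: every worst-case error guarantee that some kernel gives on all but an $\epsilon$ fraction of the tasks is matched, up to an absolute constant, on all but a $2\epsilon$ fraction. The task distribution is arbitrary, and the number of source tasks is optimal. The use of moments, in contrast, can lose a factor of order $\sqrt n$, even with infinitely many source tasks.

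**Keywords:** transfer learning, regularization, kernel learning, lower bounds.

## 1 Introduction

A cheap way to profit from solved learning tasks is to let their classifiers decide how strongly each feature is regularized in the next task. Rückert and Kloft [15] do this in the hierarchical model of Baxter [4]. They multiply feature $j$ by the $q$th absolute moment of the $j$th source weights and then train an ordinary SVM. The method needs no access to the source data, but it restricts the learner in two ways. The regularizer is diagonal, and the source classifiers are examined one coordinate at a time.

In this paper we determine what the two restrictions cost. We compare with *all* kernels, including full matrix regularizers [1] and nonlinear feature maps, and we make the comparison separately for each task distribution. The first restriction turns out to be harmless, while the second can cancel the whole benefit of transfer.

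The closest earlier guarantees that we know compare with a prescribed family. Maurer [11], Maurer et al. [12] and Denevi et al. [6] treat families of representations, and Khodak et al. [10] learn per-coordinate learning rates. Their bounds contain an additive term for the finite number of tasks. For linear representations it grows with the dimension or with the Euclidean radius of the data, which is $\sqrt m$ on the cube. Pentina and Ben-David [14] allow nonlinear kernels from a family of finite pseudodimension. Our bound has no additive term and no restriction on the family. Cheng et al. [5] prove that diagonal methods are minimax optimal for a *known*, quadratically convex set of classifiers, whereas here the classifiers are unknown and arbitrary. Like Gao et al. [8], who learn ellipsoids of small volume, we allow the uncovered probability to grow by a constant factor.

We obtain the following results.

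- Feature weights computed from $p$ source classifiers come within a factor $O\big(1+\sqrt{\min(m,n)/(1+\epsilon p)}\big)$ of the best kernel, and no method of learning a kernel does better. In high dimension the lower bound applies to all learning algorithms.
- The best guarantee that a kernel can give for a set of classifiers is, up to constants, its Rademacher complexity with the roles of examples and classifiers exchanged.
- Every rule based on the coordinate marginals of the source classifiers can lose a factor of order $\sqrt n$. If the competing kernel must serve all tasks, the worst-case loss of the best such rule is $\Theta(\epsilon^{-1/3})$.

Three ingredients are borrowed. The root of a sum of squares is the statistic used by AdaGrad [7]. Balcan et al. [2] update a representation only on tasks that it handles badly. That maps from Hilbert space into $\ell_1$ can be controlled by a change of density goes back to Grothendieck and Maurey [13], and Theorem 3 is a finite-sample relative of this fact.

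## 2 Regularization Adaptation by Selection

A task is a pair $(P,w)$. Here $P$ is a distribution on $[-1,1]^m\times\{-1,+1\}$, and $w\in\mathbb R^m$ is a reference classifier, for instance the risk minimizer in the unit ball as in [15]. The $p$ source tasks and the target task are drawn independently from an unknown distribution $\mathcal T$. We observe the source classifiers $w^1,\dots,w^p$ and $n$ i.i.d. examples of the target task. Throughout,
$$s:=\min(m,n),\qquad 0<\epsilon\le 1/20 .$$

For a 1-Lipschitz loss $\ell:\mathbb R\to\mathbb R$, let $\mathrm{er}(g)=\mathbb E\,\ell(yg(x))$ be the target error of a predictor $g$, and let $\hat{\mathrm{er}}(g)$ be its empirical error. We describe a kernel $K$ by a map $\phi$ from the cube into a Hilbert space, scaled so that $\sup_x\|\phi(x)\|=1$. The kernel machine with radius $b$ predicts with $\langle\hat h,\phi(x)\rangle$, where
$$\hat h\in\operatorname*{argmin}_{\|h\|\le b}\ \hat{\mathrm{er}}(h).\tag{T}$$
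Feature weights $\mu\ge0$ with $\|\mu\|_2=1$ correspond to the elementwise product $\phi(x)=\mu\circ x$. In this case (T) is the target learner of [15]. We change only the way in which $\mu$ and $b$ are chosen.

For $a\in\mathbb R^m_{\ge0}$ put
$$\psi(\alpha,z):=\sqrt{\alpha^2+z^2}-\alpha,\qquad \Delta_a(w):=\sum_{j=1}^m\psi(a_j,w_j).$$
The *novelty* $\rho_a(w)$ of $w\neq0$ is the unique $\rho>0$ with $\Delta_a(w/\rho)=1$, and $\rho_a(0):=0$. Since $\psi$ is nonincreasing in $\alpha$, novelty cannot increase when $a$ increases. We associate with $a$ the weights
$$\mu(a)_j:=\Big(\frac{a_j}{2\|a\|_1}+\frac1{2m}\Big)^{1/2},$$
and we let $\mu(0)$ be uniform.

**Selection-based regularizer.** Form $N$ disjoint batches of $L:=\lceil1/(2\epsilon)\rceil$ source classifiers, and start from $a^0=0$. In round $r$, select a member $w$ of batch $r$ with the largest novelty $\rho_r:=\rho_{a^{r-1}}(w)$, and set
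$$z^r:=w/\rho_r,\qquad a^r_j:=\sqrt{(a^{r-1}_j)^2+(z^r_j)^2},$$
with $z^r:=0$ if $\rho_r=0$. Let $\hat\rho$ be the $\lceil N/2\rceil$th smallest of $\rho_1,\dots,\rho_N$. The output is
$$\hat\mu:=\mu(a^N),\qquad \hat b:=6\hat\rho\sqrt{\max(N,s)}.\tag{B}$$

Each round with $\rho_r>0$ raises $\|a\|_1$ by exactly one, so $\|a^N\|_1\le N$. Apart from the uniform term, $\hat\mu$ is the fourth root of a second moment. This moment is taken over selected and rescaled classifiers, and the selection looks at all coordinates together.

## 3 Theoretical Analysis

**Performance measure.** As in [15], we add an approximation error and an estimation error. The *cost* of $w$ under $K$ is
$$\kappa_K(w):=\inf_h\Big\{\sup_{x\in[-1,1]^m}\big|w^\top x-\langle h,\phi(x)\rangle\big|+\frac{\|h\|}{\sqrt n}\Big\}.$$
This is a norm, and $\|w\|_1/\sqrt n\le\kappa_K(w)\le\|w\|_1$. For feature weights it reads
$$\kappa_\mu(w)=\min_h\ \|w-\mu\circ h\|_1+\|h\|_2/\sqrt n .$$
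Up to constants, the cost is the true worst-case excess error of the kernel machine, even if an oracle tunes the radius.

**Theorem 1.** *Fix $K$ and $w$.*

*(a) Let $t>\kappa_K(w)$, where equality is allowed for feature weights. For every $P$ and $\ell$, with probability at least $1-\delta$ the solution of (T) with $b=t\sqrt n$ satisfies*
$$\mathrm{er}(\hat h)-\mathrm{er}(w)\le\big(3+\sqrt{8\ln(1/\delta)}\big)\,t .$$

*(b) For $\ell(z)=-z$ there is a $P$ such that, with probability at least $1/20$, the solutions of (T) for all $b\ge0$ simultaneously satisfy $\mathrm{er}(\hat h)-\mathrm{er}(w)\ge\kappa_K(w)/4000$.*

The proof is in the Appendix. Following [15], we permit failure on a small fraction of the target tasks, and define
$$Q_\epsilon(K):=\inf\{t\ge0:\ \Pr\nolimits_{\mathcal T}[\kappa_K(w)>t]\le\epsilon\},\qquad \mathrm{opt}_\epsilon:=\inf_KQ_\epsilon(K).$$
The second infimum is over all kernels, so the competitor is designed for $\mathcal T$. We also use these definitions with $\epsilon=0$.

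### 3.1 Cost, Second Moments and Novelty

Write $F(v^1,\dots,v^k):=\sum_j\big(\sum_i(v^i_j)^2\big)^{1/2}$, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. The first lemma is all that we need to know about the competing kernel.

**Lemma 1.** *If $\kappa_K(v^i)\le t$ for $i=1,\dots,k$, then*
$$\frac1{\sqrt2}F(v^1,\dots,v^k)\le\mathbb E\Big\|\sum_i\sigma_iv^i\Big\|_1\le t\big(k+\sqrt{kn}\big).$$
*The first inequality holds for arbitrary vectors.*

*Proof.* For the first inequality, apply Khintchine's inequality $\mathbb E|\sum_i\sigma_ic_i|\ge\|c\|_2/\sqrt2$ [16] in each coordinate. For the second, take $t'>t$ and choose $h_i$ with $\|h_i\|\le t'\sqrt n$ and $|v^{i\top}x-\langle h_i,\phi(x)\rangle|\le t'$ on the cube. Then
$$\Big\|\sum_i\sigma_iv^i\Big\|_1=\sup_x\sum_i\sigma_iv^{i\top}x\le kt'+\Big\|\sum_i\sigma_ih_i\Big\| .$$
The last term has expectation at most $(\sum_i\|h_i\|^2)^{1/2}\le t'\sqrt{kn}$. Let $t'\downarrow t$. ∎

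The second lemma turns small novelty into small cost.

**Lemma 2.** *If $\|a\|_1\le N$, then $\kappa_{\mu(a)}(w)\le6\rho_a(w)\sqrt{\max(N,s)/n}$ for all $w$.*

*Proof.* By homogeneity assume $\rho_a(w)=1$. Put $\mu=\mu(a)$ and $c=1+\sqrt2$. Split $w=w'+w''$, where $w'$ keeps the coordinates with $|w_j|\le a_j$. From $\psi(\alpha,z)=z^2/(\sqrt{\alpha^2+z^2}+\alpha)$ we get
$$\sum_{j:\,w'_j\ne0}\frac{w_j^2}{a_j}+\|w''\|_1\le c\,\Delta_a(w)=c .$$
Since $\mu_j^2\ge a_j/(2N)$, we have $\kappa_\mu(w')\le\sqrt{2cN/n}$. Since $\mu_j^2\ge1/(2m)$, we have
$$\kappa_\mu(w'')\le\min\big(1,\sqrt{2m/n}\big)\|w''\|_1\le c\sqrt{2s/n}.$$
Add the two bounds and use $\sqrt{2c}+\sqrt2\,c<6$. ∎

### 3.2 Competing with the Best Kernel

**Theorem 2.** *For every $\mathcal T$ and $N\ge1$, with probability at least $1-2e^{-N/250}$ over the $NL$ source tasks, the output (B) satisfies*
$$Q_{2\epsilon}(\hat\mu)\le\frac{\hat b}{\sqrt n}\le120\,\max\Big\{\sqrt{\frac sN},\ 1,\ \sqrt{\frac Nn}\Big\}\,\mathrm{opt}_\epsilon .$$

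The idea is that tasks which are cheap for one kernel can be highly novel in only a few rounds. The remaining tasks may be arbitrary, because each selected task adds at most one unit to $\|a\|_1$.

*Proof.* We start with the right inequality. Fix $t>\mathrm{opt}_\epsilon$ and a kernel $K$ with $\Pr[\kappa_K(w)>t]\le\epsilon$. Call a batch *clean* if all of its members have $\kappa_K\le t$. Put
$$M:=\max(n,N),\qquad \tau:=20\,t\sqrt{M/N}.$$
Let $I$ be the set of rounds with a clean batch and $\rho_r>\tau$, and let $k=|I|$.

Define $\tilde a^r_j:=\big(\sum_{i\in I,\,i\le r}(z^i_j)^2\big)^{1/2}$, so that $\tilde a^r\le a^r$. Telescoping $\|\tilde a^r\|_1$ and using the monotonicity of $\psi$ gives
$$F(z^r:r\in I)=\sum_{r\in I}\Delta_{\tilde a^{r-1}}(z^r)\ge\sum_{r\in I}\Delta_{a^{r-1}}(z^r)=k .$$
For $r\in I$ we have $\kappa_K(z^r)\le t/\tau$. As $k,n\le M$, Lemma 1 yields $k\le2\sqrt2\,(t/\tau)\sqrt{kM}$, that is,
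$$k\le8Mt^2/\tau^2=N/50 .\tag{1}$$

The batches are independent, and each is clean with probability at least
$$(1-\epsilon)^{1+1/(2\epsilon)}\ge0.95^{11}>0.568 .$$
By Hoeffding's inequality, at least $0.52N$ batches are clean, except with probability $e^{-N/250}$. In that case (1) shows that $\rho_r\le\tau$ in at least $N/2$ rounds. Hence $\hat\rho\le\tau$, and
$$\frac{\hat b}{\sqrt n}\le120\,t\sqrt{\frac{\max(N,s)\max(N,n)}{Nn}} .$$
The square root equals the maximum in the statement. These events are nested in $t$, so we may let $t\downarrow\mathrm{opt}_\epsilon$.

For the left inequality, let $w$ be a fresh draw from $\mathcal T$ and define
$$\theta_r:=\min\{\theta\ge0:\ \Pr\nolimits_w[\rho_{a^r}(w)>\theta]\le2\epsilon\}.$$
Then $\theta_0\ge\dots\ge\theta_N$, and minimality implies $\Pr_w[\rho_{a^r}(w)<\theta_r]\le1-2\epsilon$. Given the first $r-1$ batches, $\rho_r$ is the maximum of $L$ independent novelties. The event $\rho_r<\theta_{r-1}$ therefore has conditional probability at most $(1-2\epsilon)^L\le1/e$.

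By the Azuma–Hoeffding inequality, this event occurs in fewer than $N/2$ rounds, except with probability $e^{-2N(1/2-1/e)^2}\le e^{-N/250}$. Then fewer than $N/2$ of the $\rho_r$ lie below $\theta_N$, so $\hat\rho\ge\theta_N$. Lemma 2 now gives
$$\Pr\nolimits_w\big[\kappa_{\hat\mu}(w)>\hat b/\sqrt n\big]\le\Pr\nolimits_w[\rho_{a^N}(w)>\hat\rho]\le2\epsilon .\qquad∎$$

The same update identifies the value of the best kernel. For a nonempty bounded set $W\subset\mathbb R^m$, let
$$\mathcal R^*_n(W):=\sup_{w^1,\dots,w^n\in W}\ \mathbb E\sup_{x\in[-1,1]^m}\frac1n\sum_{i=1}^n\sigma_iw^{i\top}x .$$
This is a Rademacher complexity in which the classifiers form the sample and the data points form the hypothesis class.

**Theorem 3.** *For every such $W$,*
$$\tfrac12\mathcal R^*_n(W)\le\inf_K\sup_{w\in W}\kappa_K(w)\le\inf_\mu\sup_{w\in W}\kappa_\mu(w)\le9\,\mathcal R^*_n(W).$$

*Proof.* The first inequality is Lemma 1 with $k=n$, and the second is trivial. For the third, let $\tau>\sqrt2\,\mathcal R^*_n(W)$. Start from $a=0$, and apply the update of Section 2 to any $w\in W$ with $\rho_a(w)>\tau$, as long as there is one. After $n$ updates, with vectors $w^1,\dots,w^n$, Lemma 1 would give
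$$n=\|a\|_1\le F(w^1,\dots,w^n)/\tau\le\sqrt2\,n\,\mathcal R_n^*(W)/\tau<n .$$
So the process stops earlier, at a vector $a^*$ with
$$\|a^*\|_1\le n\quad\text{and}\quad\rho_{a^*}(w)\le\tau\ \text{ for all }w\in W.\tag{2}$$
Lemma 2 with $N=n$ gives $\kappa_{\mu(a^*)}\le6\tau$ on $W$, and $6\sqrt2<9$. ∎

### 3.3 A Lower Bound on the Number of Source Tasks

A kernel cannot be cheap for many classifiers that use different features.

**Lemma 3.** *Let $0<d\le n$. Suppose that $v^1,\dots,v^k$ have $\ell_1$-mass at least one on pairwise disjoint sets of coordinates, and that $\kappa_K(v^i)\le\frac18\sqrt{d/n}$ for all $i$. Then $k\le d/20$.*

*Proof.* Lemma 1 gives $k\le F(v^1,\dots,v^k)\le\frac{\sqrt2}{8}(k+\sqrt{kd})$. Hence $k\le d/(4\sqrt2-1)^2\le d/20$. ∎

In the next theorem the learner may be randomized, and it may see the source distributions in full.

**Theorem 4.** *(a) For every rule that maps $p$ source tasks to a kernel $\hat K$, there is a $\mathcal T$ with*
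$$\mathrm{opt}_\epsilon\le\mathrm{opt}_0\le\sqrt{(20\epsilon p+2)/n}\tag{3}$$
*such that $Q_{2\epsilon}(\hat K)>\frac18\sqrt{s/n}$ with probability at least $1/2$.*

*(b) Let $m\ge160\cdot2^n$. For every learning algorithm there is a $\mathcal T$ that satisfies (3), in which each reference classifier has zero hinge loss, and for which the following holds with probability at least $1/2$ over the source tasks. On more than a $2\epsilon$ fraction of the target tasks, the classification error of the algorithm exceeds $1/4$ with probability greater than $1/2$.*

*Proof.* In task $T_j$, let $x$ be uniform on $\{-1,1\}^m$, with $y=x_j$ and $w=e_j$. Put $k=\lfloor20\epsilon p\rfloor+1$, and draw $J_1,\dots,J_k$ independently and uniformly from $\{1,\dots,m\}$. The distribution $\mathcal T$ returns $T_1$ with probability $1-4\epsilon$. Otherwise it picks a uniform *slot* $l\le k$ and returns $T_{J_l}$. Uniform weights on the at most $k+1$ features in use prove (3).

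A given slot is picked by some source task with probability at most $4\epsilon p/k\le1/5$. If it is not picked, $J_l$ is uniform and independent of the source tasks.

For (a), call slot $l$ *easy* if $\kappa_{\hat K}(e_{J_l})\le\frac18\sqrt{s/n}$. By Lemma 3, a slot that was not picked is easy with probability at most $s/(20m)\le1/20$. The expected fraction of easy slots is therefore at most $1/4$. By Markov's inequality, with probability at least $1/2$ more than half of the slots are not easy, and these carry probability greater than $2\epsilon$. By averaging, this holds for some fixed $J_1,\dots,J_k$.

For (b), call slot $l$ easy if, given the source tasks, the algorithm reaches error at most $1/4$ on $T_{J_l}$ with probability at least $1/2$. Consider a slot that was not picked. Fix the random bits of the algorithm and the $n$ target inputs, whose law does not depend on $J_l$. As the labels vary, the algorithm outputs at most $2^n$ different $\pm1$-valued classifiers. By Bessel's inequality, each has correlation at least $1/2$ with at most four coordinates. So the error is at most $1/4$ with probability at most $4\cdot2^n/m\le1/40$, and the slot is easy with probability at most $1/20$. We conclude as in (a). ∎

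### 3.4 The Price of Moments

A *marginal rule* receives $n$, $\epsilon$ and the exact law of each single coordinate $w_j$, and returns a kernel. This includes every rule based on per-feature moments, in the limit of infinitely many source tasks.

**Theorem 5.** *Let $n\ge4$.*

*(a) For every marginal rule there is a $\mathcal T$ with $m=n^2+1$ and $\|w\|_2=1$ such that $\mathrm{opt}_\epsilon\le3/\sqrt n$, while the returned kernel has $Q_{2\epsilon}>1/8$.*

*(b) If $\epsilon\le n^{-3/2}/4$, the same holds with $m=n\lceil\sqrt n\rceil+1$ and even $\mathrm{opt}_0\le3/\sqrt n$.*

*(c) Some marginal rule returns feature weights with $Q_\epsilon(\mu)\le51\,\epsilon^{-1/3}\,\mathrm{opt}_0$ for every $\mathcal T$.*

Taking $n=\lfloor(4\epsilon)^{-2/3}\rfloor$ in (b) shows that the exponent in (c) is optimal.

*Proof.* For (a) and (b), use a coordinate $0$ together with $n$ blocks of $D$ coordinates each. Let $v^i$ equal $1/D$ on block $i$ and zero elsewhere. For $v$ supported on the blocks with $\|v\|_2\le1$, let $\bar v:=v+(1-\|v\|_2^2)^{1/2}e_0$. Call block $i$ *hard* for $K$ if $\kappa_K(\bar v^i)>1/8$. By Lemma 3 with $d=n$, every kernel has at least $19n/20\ge3$ hard blocks.

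(a) Take $D=n$ and a set $S$ of three blocks, and put $u=\sum_{i\notin S}v^i$. Give probability $\epsilon$ to each $\bar v^i$ with $i\in S$, probability $\epsilon$ to $\bar u$, and the rest to $e_0$. Each block coordinate equals $1/D$ with probability $\epsilon$ and is zero otherwise. The law of $w_0$ does not depend on $S$ either. The rule thus returns the same $K$ for all $S$, and choosing three hard blocks for $S$ gives $Q_{2\epsilon}(K)>1/8$.

On the other hand, take $\mu_0^2=1/4$, and $\mu_j^2=1/(4D)$ on the blocks in $S$. All tasks except $\bar u$ then have cost at most $\sqrt{8/n}$.

(b) Take $D=\lceil\sqrt n\rceil$ and a block $i$. Let $w$ be uniform over $\bar v^i$ and the $(n-1)D$ vectors $\overline{e_j/D}$ with $j$ in another block. Each of these has probability greater than $1/(nD)\ge2\epsilon$. The marginals do not depend on $i$, so we may choose $i$ hard for the returned kernel.

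With $\mu_0^2=1/2$, and $\mu_j^2=1/(2D)$ on block $i$, the cost of $\bar v^i$ is at most $2/\sqrt n$. Every other task costs at most $1/D+\sqrt{2/n}\le3/\sqrt n$.

(c) We may assume $\mathrm{opt}_0<\infty$, so that $w$ is bounded. Let $a_j\ge0$ be the unique solution of
$$a_j=n\,\mathbb E\,\psi(a_j,w_j),$$
and return $\mu=\mu(a)$. Rescaling $w$ rescales $a$ and leaves $\mu$ unchanged.

Take $t>\mathrm{opt}_0$ and a kernel for which $W=\{w:\kappa_K(w)\le t\}$ has probability one. Rescale so that $3t=1$. Since $\mathcal R_n^*(W)\le2t$, statement (2) with $\tau=1$ provides $a^*$ with $\|a^*\|_1\le n$ and $\Delta_{a^*}(w)\le1$ almost surely. By monotonicity, $a_j\le\max\{a^*_j,\ n\mathbb E\psi(a_j^*,w_j)\}$, and hence $\|a\|_1\le2n$.

Put $\lambda=\epsilon^{-1/3}$ and $I=\{j:\lambda^2a_j<a_j^*\}$. We have
$$\psi(\alpha,z/\lambda)=\frac{z^2}{\sqrt{\lambda^4\alpha^2+\lambda^2z^2}+\lambda^2\alpha}\le\psi(\lambda^2\alpha,z),$$
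and also $\psi(\alpha,z/\lambda)\le\psi(\alpha,z)/\lambda$ by convexity. Using the first bound outside $I$ and the second on $I$, we obtain
$$\Delta_a(w/\lambda)\le1+Z,\qquad Z:=\frac1\lambda\sum_{j\in I}\psi(a_j,w_j),\qquad\mathbb EZ=\sum_{j\in I}\frac{a_j}{\lambda n}\le\lambda^{-3}=\epsilon .$$
With probability at least $1-\epsilon$ we have $Z\le1$, and then $\rho_a(w)\le2\lambda$ by convexity. Lemma 2 with $N=2n$ gives $\kappa_\mu(w)\le12\sqrt2\,\lambda\le51\lambda t$. Let $t\downarrow\mathrm{opt}_0$. ∎

These examples respect the unit normalization in [15], and they can arise from its source step: a unit vector $w$ is the unique minimizer of the hinge loss over the unit ball when $x=yw$. Tuning $q$ on the target task does not help. For every $q$ the moment weights treat all blocks alike, so by Lemma 3 all blocks are hard.

### 3.5 Discussion

Combining the bounds gives the full trade-off between source tasks and accuracy.

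**Corollary 1.** *Let $A$ be the infimum of all $A'\ge1$ for which some rule, given $p$ source tasks, achieves $Q_{2\epsilon}(\hat K)\le A'\,\mathrm{opt}_\epsilon$ with probability at least $0.9$ for every $\mathcal T$. Then, up to absolute constants,*
$$A\asymp1+\sqrt{\frac{\min(m,n)}{1+\epsilon p}},$$
*and feature weights attain this order.*

*Proof.* The lower bound is Theorem 4(a). If $p\ge750L$, apply Theorem 2 with $N=\min\{\lfloor p/L\rfloor,\max(s,750)\}$. Otherwise $\epsilon p=O(1)$, and uniform weights suffice, because they satisfy $\kappa_\mu(w)\le\sqrt{s/n}\,\|w\|_1\le\sqrt s\,\kappa_K(w)$ for every $K$. ∎

Theorem 1 translates this into prediction error. Suppose that some kernel machine, tuned in any way, has the following guarantee for all but an $\epsilon$ fraction of the classifiers $w$: for every $P$ and $\ell$, its excess error over $w$ is at most $t$ with probability greater than $0.95$. Then $\mathrm{opt}_\epsilon\le4000t$. With $O(s/\epsilon)$ source classifiers, (T) and (B) therefore guarantee excess error $O(t)$ on all but a $2\epsilon$ fraction of the tasks, at any fixed confidence.

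## 4 Algorithmic Details

Algorithm 1 states the complete method. It reads each source classifier once, and between batches it stores only $a$ and the numbers $\rho_r$.

**Algorithm 1.** *Selection-based transfer learning*

1. **input** $N$ batches of $L$ source classifiers, and the target sample
2. $a:=0$
3. **for** $r=1,\dots,N$: find the $w$ in batch $r$ that maximizes $\rho_a(w)$, and call the maximum $\rho_r$; if $\rho_r>0$, set $a_j:=(a_j^2+w_j^2/\rho_r^2)^{1/2}$ for all $j$
4. compute $\hat\mu$ and $\hat b$ from (B)
5. replace each target input $x$ by $\hat\mu\circ x$, and solve (T) with radius $\hat b$
6. **output** $\hat\mu\circ\hat h$

A novelty is the root of a monotone function of one variable, and each evaluation of that function touches only the nonzero entries of $w$. For the hinge loss, line 5 is a norm-constrained linear SVM. No target examples are spent on validation, since the radius also comes from the source tasks.

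## 5 Discussion and Conclusion

For linear classifiers on the cube, the worst-case guarantee of any kernel can be matched by rescaling the features. In high dimension, the number of solved tasks needed to find the scaling is proportional to the number of examples in the new task. The scaling cannot in general be recovered from per-feature moments.

The result depends on the cube, which is the domain assumed in [15]. Suppose instead that $\|x\|_4\le1$, that $m\ge2n^2$, and that $w$ is uniform on $e_1,\dots,e_m$. Normalized feature weights then have $\|\mu\|_4=1$, so at least half of them satisfy $\mu_j^2\le1/n$, and the corresponding tasks cost $1$. The nonlinear features $\tau x_j\mathbf 1[|x_j|>\tau]$ with $\tau=n^{-1/4}$ give every task cost at most $2n^{-1/4}$.

Our comparison has two further limits. First, the cost is a worst case over losses and data distributions, including those for which $w$ is not optimal, so a kernel may do better on benign data. Second, the competitors are kernel machines. Regularization with the $\ell_1$-norm has excess error $O(\|w\|_1\sqrt{\log(2m)/n})$ without source tasks [9], which is why Theorem 4(b) needs exponentially many features. We have not optimized the constants or tested the method on data. It remains open whether $2\epsilon$ can be lowered to $(1+o(1))\epsilon$ by an efficient method that keeps a constant factor.

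## A Proof of Theorem 1

**(a)** This is the standard Rademacher argument [3]. Choose $h_0$ with $\|h_0\|\le b$ and uniform approximation error at most $t$, so that $\mathrm{er}(h_0)\le\mathrm{er}(w)+t$. Since $\hat{\mathrm{er}}(\hat h)\le\hat{\mathrm{er}}(h_0)$,
$$\mathrm{er}(\hat h)-\mathrm{er}(h_0)\le G:=\sup_{\|h\|\le b}\big[(\mathrm{er}-\hat{\mathrm{er}})(h)-(\mathrm{er}-\hat{\mathrm{er}})(h_0)\big].$$
Symmetrization and contraction give $\mathbb EG\le2b/\sqrt n=2t$. Changing one example changes $G$ by at most $4b/n$. By McDiarmid's inequality, $G\le2t+t\sqrt{8\ln(1/\delta)}$ with probability at least $1-\delta$.

**(b)** Write $\kappa=\kappa_K(w)$. We first find a finitely supported distribution $P_1$ with
$$\mathbb E_{P_1}[y\,w^\top x]\ge\kappa/2,\qquad\|z\|\le1/\sqrt n,\quad\text{where }z:=\mathbb E_{P_1}[y\phi(x)].\tag{4}$$
If $\kappa=0$, one point with a uniform label will do. Let $\kappa>0$, and suppose that no $P_1$ exists. Then the convex hull of the points $(y\,w^\top x,\ y\phi(x))$ is disjoint from the open convex set
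$$O=\{(u,\zeta):\ u>\kappa/2,\ \|\zeta\|<1/\sqrt n\}.$$
By the Hahn–Banach theorem there are $\alpha$ and $h$ with
$$\sup_x\big|\alpha w^\top x-\langle h,\phi(x)\rangle\big|<\alpha u-\langle h,\zeta\rangle\quad\text{for all }(u,\zeta)\in O .$$
Taking $\zeta=0$ shows $\alpha>0$, so we may assume $\alpha=1$. The infimum of the right side is $\kappa/2-\|h\|/\sqrt n$. This gives $\kappa\le\kappa/2$, a contradiction.

Next we hide $P_1$ under label noise. Choose $x_0$ with $\|\phi(x_0)\|\ge3/4$ and a label $y_0$ with $y_0w^\top x_0\ge0$. Put $f=y_0\phi(x_0)$ and $\beta=1/2000$. The distribution $P$ has three components:

- with probability $\beta$, draw from $P_1$;
- with probability $2\beta/\sqrt n$, return $(x_0,y_0)$;
- otherwise, return $x_0$ with a uniform label.

By (4), $\mathrm{er}(w)\le-\beta\kappa/2$. Moreover, $\mathrm{er}(h)=-\langle h,g\rangle$, where
$$g:=\mathbb E_P[y\phi(x)]=\frac{2\beta}{\sqrt n}\Big(f+\frac{\sqrt n}{2}z\Big).$$

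The empirical mean of $y\phi(x)$ is $\hat g=(S/n)f+\hat z$. Here $S$ is the sum of $yy_0$ over the examples from the third component, and $\hat z$ is the contribution of the first two components.

The variable $S$ is symmetric, with $\mathbb ES^2\ge0.99n$ and $\mathbb ES^4\le3n^2$. By the Paley–Zygmund inequality,
$$\Pr[S\le-\sqrt n/2]\ge\tfrac12\cdot0.74^2/3>0.09 .$$
Also, $\mathbb E\|\hat z\|^2\le\|g\|^2+3\beta/n\le4\beta/n$, so $\Pr[\|\hat z\|>1/(4\sqrt n)]\le64\beta=0.032$.

Thus, with probability at least $1/20$, both $g$ and $-\hat g$ are positive multiples of vectors within distance $1/2$ of $f$. Each then makes an angle of at most $\arcsin(2/3)<\pi/4$ with $f$, and so $\langle g,\hat g\rangle<0$. The solution of (T) is $\hat h=b\,\hat g/\|\hat g\|$. For every $b\ge0$ it satisfies $\mathrm{er}(\hat h)\ge0$, and therefore
$$\mathrm{er}(\hat h)-\mathrm{er}(w)\ge\beta\kappa/2=\kappa/4000 .\qquad∎$$
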